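# Teaching Local Learners via Best-Case Counterexamples: Linear Bounds and Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LwEQ-TD, the number of counterexamples an optimal teacher needs to steer a learner that asks equivalence queries. For learners whose preferences depend on their previous query, Kumar, Chen and Singla placed LwEQ-TD between the corresponding sample-based teaching dimension and the worst-case teaching dimension. In terms of the VC dimension $d$, the best available upper bound has been $O(d^2)$. We prove that $O(d)$ counterexamples suffice for a learner whose preferences depend only on its previous query, and that $d$ suffice if they may also depend on the version space. The first bound is optimal up to a constant, and the second is exactly optimal. For each family we also construct classes that can be taught with a constant number of arbitrary examples but require $\Omega(d)$ counterexamples. This answers a question left open by Kumar et al.

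## 1 Introduction

In the learning-with-equivalence-queries (LwEQ) paradigm [1], a learner proposes hypotheses until it finds the target, and every wrong proposal is answered with a counterexample. Kumar, Chen and Singla [2] introduced LwEQ-TD, the cost of this process when the teacher chooses counterexamples as helpfully as possible. They compared it with the teaching dimensions of the learning-from-samples (LfS) paradigm, where the teacher may give any correctly labeled example.

For learners that ignore their previous query, they showed that LwEQ-TD equals wc-TD, RTD or NCTD, depending on the learner family. For the two families that use the previous query, their Theorem 5 gives

$$\text{local-PBTD}\le \text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm local})\le \text{wc-TD},\qquad \text{lvs-PBTD}\le \text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm lvs})\le \text{wc-TD}.\tag{1}$$

The upper bound wc-TD is unbounded already at VC dimension $d=1$. It can be replaced by $\text{RTD}=O(d^2)$ [5], because both families contain the global rankings. That route can go no further: RTD and NCTD are now known to reach $\Omega(d^2)$ [6, 7]. Whether the lower bounds in (1) are tight has also been unknown. Our results address both ends of (1); see Table 1.

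I. We prove that $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm local})=O(d)$ for every finite class. This is our main result. We also obtain $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm lvs})\le d$ by adapting a construction from [3]. (Section 3)

II. We show that both lower bounds in (1) can be constant while LwEQ-TD is $\Omega(d)$. By I, no gap of larger order in $d$ is possible. (Section 4)

| Ranking family | Previously | This work |
|---|---|---|
| $\Sigma_{\rm global}$, $\Sigma^{\rm CF}_{\rm gvs}$ | $\Theta(d^2)$ [2, 5, 6, 7] | |
| $\Sigma^{\rm CF}_{\rm local}$ | $O(d^2)$ [2, 5] | $\Theta(d)$, even when local-PBTD $\le 6$ |
| $\Sigma^{\rm CF}_{\rm lvs}$ | $O(d^2)$ [2, 5] | exactly $d$, even when lvs-PBTD $\le 2$ |

Table 1: The largest LwEQ-TD among classes of VC dimension at most $d$.

### 1.1 Background and Related Work

**Equivalence queries.** Random counterexamples were studied by Angluin and Dohrn [8]. For the more general symmetric counterexample generators, the query complexity is characterized by the Littlestone dimension [9]. For best-case counterexamples, Theorem 11 of [2] separates the LwEQ and LfS paradigms for one fixed ranking. The authors ask whether a gap remains when each paradigm uses its best ranking in $\Sigma^{\rm CF}_{\rm lvs}$.

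**Teaching in the LfS paradigm.** Local preferences were introduced in [4]. Mansouri et al. [3] developed the ranking framework used here and bounded lvs-PBTD linearly in $d$. Their learner inspects the version space to find out which example it received, which a local ranking cannot do. Besides the quadratic bound, RTD is known to be at most $d$ times a factor logarithmic in the Littlestone dimension [7].

**Ramsey-type bounds for VC classes.** One of our tools, Lemma 1, bounds the size of a class by a power of its combinatorial eluder dimension [10]. It is closely related to the Erdős–Hajnal property for bounded VC dimension, proved in [11] and obtained with exponent $O(d)$ in [12]. The lemma may well follow from [12], and we claim no priority for it. We include a proof based on order shattering [13, 14], $\varepsilon$-nets [15, 16], and the cograph argument of Erdős and Hajnal [17].

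## 2 Problem Setup

**Teaching framework.** Let $\mathcal X$ be finite, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $\text{VCD}(\mathcal H)\ge1$. An example $(x,y)$ *refutes* $h$ if $h(x)\ne y$. The version space $\mathcal H(Z)$ consists of the hypotheses refuted by no example in $Z$. We write $[n]=\{1,\dots,n\}$, and logarithms have base 2.

**Learner model and query protocol.** A learner is given by an initial hypothesis $h_0$ and a real-valued ranking function $\sigma$. Starting from $Z_0=\emptyset$, at time $t$ it queries

$$h_t\in\operatorname*{arg\,min}_{h'\in\mathcal H(Z_{t-1})}\sigma(h';\mathcal H(Z_{t-1}),h_{t-1}).$$

Unless $h_t$ is the target $h^*$, the teacher forms $Z_t$ by adding an example that is labeled by $h^*$ and refutes $h_t$.

A ranking is *collusion-free* if a uniquely preferred hypothesis, once adopted, remains uniquely preferred under further examples consistent with it. This holds whenever the current hypothesis is ranked strictly first. The family $\Sigma^{\rm CF}_{\rm lvs}$ contains all collusion-free rankings. The subfamily $\Sigma^{\rm CF}_{\rm local}$ contains those that ignore the version-space argument.

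**Complexity of teaching.** The cost of $\sigma$ is the number of counterexamples an optimal teacher needs for the worst target, with ties broken adversarially. Its minimum over $\sigma\in\Sigma$ is $\text{LwEQ-TD}_{\mathcal X,\mathcal H,h_0}(\Sigma)$. In the LfS paradigm the teacher may give any example labeled by $h^*$, and the learner applies its ranking after each example. The corresponding minima are local-PBTD and lvs-PBTD. In lower bounds we fix a tie-breaking order, which can only help the teacher.

**Rankings from lists.** We specify a local ranking by giving each hypothesis $h$ a list. At $h$, the learner ranks $h$ first, then the list in order, then everything else in a fixed order. Every such ranking lies in $\Sigma^{\rm CF}_{\rm local}$.

## 3 The Query Complexity for Local Learners

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\mathcal X,\mathcal H,h_0$,*

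$$\text{LwEQ-TD}_{\mathcal X,\mathcal H,h_0}(\Sigma^{\rm CF}_{\rm local})\le C\cdot\text{VCD}(\mathcal H),\tag{2}$$

$$\text{LwEQ-TD}_{\mathcal X,\mathcal H,h_0}(\Sigma^{\rm CF}_{\rm lvs})\le \text{VCD}(\mathcal H).\tag{3}$$

The proof of (2) uses the following structure.

**Definition 3.1 (Chains).** *A chain of length $m$ in a class $S$ consists of $g_0,\dots,g_m\in S$ and $x_1,\dots,x_m\in\mathcal X$ such that*

$$g_0(x_j)=\dots=g_{j-1}(x_j)\ne g_j(x_j)\qquad\text{for all }j\in[m].$$

*The eluder dimension $\mathrm{el}(S)$ is the largest length of a chain in $S$.*

If the list of $g_0$ is $(g_1,\dots,g_m)$, a counterexample at $x_j$ moves the learner to $g_j$. A chain therefore offers a target one option for each $x_j$ on which it differs from $g_0$.

**Lemma 1.** *There is an absolute integer constant $C_0$ such that every nonempty class $S$ of VC dimension at most $d$ satisfies $|S|\le(\mathrm{el}(S)+1)^{C_0d}$.*

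The key ideas are as follows. If a target has $A$ options in a *longest* chain, then only $A^{O(d)}$ hypotheses have the same set of options. The teacher passes through $K=O(d)$ such chains and chooses an option at random in each. It then signals the chain in which the target had the fewest options, say $A$. At most $d$ further counterexamples from that chain leave $A^{O(d)}$ candidates with $A$ options. Each candidate follows this particular route with probability at most $A^{-K}$. So the expected number of targets at each endpoint is below one, and Hall's theorem gives every target its own endpoint. The full proof is in Appendix C.

## 4 Gaps between the LwEQ and LfS Paradigms

By (1), the bounds of Theorem 1 carry over to the LfS paradigm. The next theorem shows that there is no general transfer in the opposite direction. It also shows that Theorem 1 is tight.

**Theorem 2.**

1. *For every $d\ge1$ there is an instance with $\text{VCD}(\mathcal H)=d$, $\text{lvs-PBTD}\le2$, and $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm lvs})=d$.*
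2. *For every sufficiently large $n$ there is an instance with $\text{VCD}(\mathcal H)\le n+20$, $\text{local-PBTD}\le6$, and $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm local})=\Omega(n)$.*

In Part 1, an example consistent with the current hypothesis leaves an informative mark on the version space. Part 2 needs a different mechanism, since a local learner cannot inspect such a mark. There, the learner must read two examples, and each reading depends on information stored in its current hypothesis. An LfS teacher can give the second example without disturbing that hypothesis. With counterexamples alone, at most one of the two readings succeeds. The proofs are in Appendix D.

## 5 Concluding Discussions

Allowing preferences to depend on the previous query lowers the worst-case number of best-case counterexamples from $\Theta(d^2)$ to $\Theta(d)$. It also ends the equivalence between the LwEQ and LfS paradigms.

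We have not optimized the constant in (2), and we do not know whether it can be 1. Our learner is collusion-free in the sense of [2, 3], but it does use the choice of counterexample to convey information. It would be interesting to know which stronger notions of collusion-freeness still permit a linear bound.

## References

[1] D. Angluin. Queries and Concept Learning. *Machine Learning*, 1988.

[2] A. Kumar, Y. Chen, and A. Singla. Teaching via Best-Case Counterexamples in the Learning-with-Equivalence-Queries Paradigm. In *NeurIPS*, 2021.

[3] F. Mansouri, Y. Chen, A. Vartanian, X. Zhu, and A. Singla. Preference-Based Batch and Sequential Teaching: Towards a Unified View of Models. In *NeurIPS*, 2019. Extended version: arXiv:2010.10012.

[4] Y. Chen, A. Singla, O. Mac Aodha, P. Perona, and Y. Yue. Understanding the Role of Adaptivity in Machine Teaching: The Case of Version Space Learners. In *NeurIPS*, 2018.

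[5] L. Hu, R. Wu, T. Li, and L. Wang. Quadratic Upper Bound for Recursive Teaching Dimension of Finite VC Classes. In *COLT*, 2017.

[6] Z. Chen, Y. Liang, and X. Wang. Quadratic Lower Bound for Recursive Teaching Dimension of Finite VC Classes. arXiv:2612.20212, 2026.

[7] Refuting the RTD, NCTD, and Stable Sample Compression Conjectures. arXiv:2612.23478, 2026.

[8] D. Angluin and T. Dohrn. The Power of Random Counterexamples. In *ALT*, 2017.

[9] M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from Equivalence Queries, Revisited. arXiv:2604.04535, 2026.

[10] G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the Eluder Dimension. In *NeurIPS*, 2022.

[11] T. Nguyen, A. Scott, and P. Seymour. Induced Subgraph Density. VI. Bounded VC-Dimension. 2025.

[12] Shattering, Stars, and Thresholds. arXiv:2612.37345, 2026.

[13] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

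[14] R. Anstee, L. Rónyai, and A. Sali. Shattering News. *Graphs and Combinatorics*, 2002.

[15] D. Haussler and E. Welzl. $\varepsilon$-Nets and Simplex Range Queries. *Discrete & Computational Geometry*, 1987.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis Dimension. *Journal of the ACM*, 1989.

[17] P. Erdős and A. Hajnal. Ramsey-Type Theorems. *Discrete Applied Mathematics*, 1989.

## A List of Appendices

- Appendix B proves Lemma 1.
- Appendix C proves Theorem 1: Eq. (2) in C.1–C.3 and Eq. (3) in C.4.
- Appendix D proves Theorem 2.

## B Class Size and Chain Length (Section 3)

### B.1 Two Tools

We use the $\varepsilon$-net theorem [15, 16]. For a set system of VC dimension $d'$ and any distribution, some $O((d'/\varepsilon)\log(2/\varepsilon))$ points meet every set of probability greater than $\varepsilon$.

By Sauer's lemma, the disagreement sets of pairs from a class of VC dimension $d$ have VC dimension at most $10d$. Hence, for an absolute integer constant $c$, we have:

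**(Net)** For every finite nonempty multiset $P$ of instances and every $i\ge0$, there is a list of $cd\,16^i$ instances such that two hypotheses agreeing on the list disagree on at most $4^{-(i+1)}|P|$ elements of $P$.

The second tool is a form of order shattering [13, 14].

**Lemma 2.** *For $W\subseteq\{0,1\}^n$ there is an injection $\rho:W\to2^{[n]}$ with $\rho(w)\subseteq\{i:w_i=1\}$ and the following property. For every $w\in W$ and $0\le k\le n$, there is a prefix of length $k$ such that the words of $W$ with that prefix shatter $\rho(w)\setminus[k]$.*

*Proof.* We induct on $n$; the case $n=0$ is trivial. Let $\rho_b$ be the injection for the tails of the words that start with $b$. Set $\rho(0w)=\rho_0(w)$. Set $\rho(1w)=\rho_1(w)\cup\{1\}$ if $\rho_1(w)$ is a value of $\rho_0$, and $\rho(1w)=\rho_1(w)$ otherwise. This map is injective and satisfies the containment.

For $k\ge1$ the shattering property is inherited. For $k=0$, a set shattered by one family of tails is shattered by $W$. If both families shatter it, then $W$ also shatters its union with $\{1\}$. ∎

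### B.2 Proof of Lemma 1

Assume $|S|\ge2$, and consider the following game of $L$ rounds. In round $t$, the *asker* announces, for each $0\le i\le L-t$, a list $Q_{t,i}$ of $cd\,16^i$ instances. This list is *due* in round $t+i$. The *keeper* then chooses labels for all instances due in round $t$, and the members of $S$ inconsistent with those labels are deleted. The keeper wins if at least two hypotheses remain after round $L$.

**Step 1: the keeper can win if $|S|>(32e^{c/16})^{dL}$.** Otherwise the asker has a deterministic winning strategy. Index the announced entries by slots $(t,i,r)$, where $r$ is the position in $Q_{t,i}$, and order the slots by due round. For $h\in S$, let $w(h)$ be the word of labels obtained when the keeper answers according to $h$. These words are distinct because the asker wins. Apply Lemma 2 to them.

Fix a round $s$. The labels due before round $s$ determine the instance in every slot with $t\le s\le t+i$. By Lemma 2, each set $\rho(w)$ therefore contains at most $d$ such slots. Summing over $s$ gives

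$$\sum_{(t,i,r)\in\rho(w)}(i+1)\le dL.$$

The number of sets of slots satisfying this inequality is at most

$$32^{dL}\prod_{(t,i,r)}\bigl(1+32^{-(i+1)}\bigr)\le32^{dL}\exp\Bigl(Lcd\sum_{i\ge0}\frac{16^i}{32^{i+1}}\Bigr)=(32e^{c/16})^{dL}.$$

This contradicts the injectivity of $\rho$.

**Step 2: layered sets contain long chains.** An *item* is a triple $(x,f^0,f^1)$ with $f^b\in S$ and $f^b(x)=b$. A sequence of items is *$b$-good* if, at the instance of each item, all hypotheses of earlier items have label $b$. Such a sequence gives a chain of the same length: take $g_0=f_1^b$ and $g_j=f_j^{1-b}$.

Call a single item *layered*. Call $F\cup G$ layered if $F$ and $G$ are layered and, for one label $b$, all hypotheses of $F$ have label $b$ on all instances of $G$. Such $F$ and $G$ are necessarily disjoint. By induction, nonempty subsets of layered sets are layered.

Let $a_b$ be the greatest length of a $b$-good sequence drawn from a layered set. In a union with label $b$, the value $a_b$ is at least the sum over the two parts, and $a_{1-b}$ is at least their maximum. By induction, $a_0a_1$ is at least the number of items. A layered set $F$ thus gives $\mathrm{el}(S)\ge\sqrt{|F|}$.

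**Step 3: a winning keeper gives a large layered set.** Let $\pi$ be a position after round $t$ that is winning for the keeper. By downward induction on $t$, we construct from the hypotheses remaining at $\pi$:

- a layered set $F(\pi)$ of size at least $(5/4)^{L-t}$;
- a connected graph, with loops allowed, whose vertices include all hypotheses of $F(\pi)$.

Each edge has an order $k\in\{0,\dots,L-t\}$, and at most $2^k$ edges have order $k$. The ends of an edge of order $k$ agree on every instance announced in $\pi$ that is due by round $t+k$.

For $t=L$, two remaining hypotheses give one item and one edge.

For $t<L$, play round $t+1$ from $\pi$ in two ways, with the keeper following her winning strategy in both. First announce arbitrary lists, reaching $\pi'$, and put $G=F(\pi')$. Second, announce the lists supplied by (Net) for the multiset of instances of $G$, reaching $\pi''$.

An edge of order $k$ in the graph of $\pi''$ has ends that agree on $Q_{t+1,k}$. The number of items of $G$ whose instance separates the ends of some edge of this graph is therefore at most

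$$\sum_{k\ge0}2^k4^{-(k+1)}|G|=|G|/2.$$

The instances of the other items are constant on the graph. At least $|G|/4$ of them have the same constant label; call this set of items $G'$. Then $F(\pi)=F(\pi'')\cup G'$ is layered and has the required size.

For the graph of $\pi$, take both graphs, raise all edge orders by one, and join the graphs by an edge of order 0. The ends of the new edge both remain at $\pi$, so they agree on everything due by round $t$. This completes the induction.

**Conclusion.** If the keeper can win, Steps 2 and 3 give $\mathrm{el}(S)\ge(5/4)^{(L-1)/2}$. The least $L$ violating this inequality is at most $9\log(\mathrm{el}(S)+1)$. Step 1, applied with this $L$, proves the lemma. ∎

## C Upper Bounds on Query Complexity (Section 3)

Put $d=\text{VCD}(\mathcal H)$ and $D=C_0d$.

### C.1 Longest Chains

Given a chain, define the *option set* $J(h)=\{j:h(x_j)\ne g_0(x_j)\}$ and the examples $z_j=(x_j,1-g_0(x_j))$. Thus $h$ is consistent with $z_j$ exactly when $j\in J(h)$.

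**Lemma 3.** *In a nonempty $U\subseteq\mathcal H$, choose a longest chain, and among those one that minimizes $\sum_j|J(g_j)|$. Then:*

*(a) for each nonempty $J$, at most $|J|^D$ members of $U$ have option set $J$;*

*(b) every member of $U$ outside the chain has at least two options.*

*Proof.* For nonempty $T\subseteq U$, let $J(T)=\bigcup_{h\in T}J(h)$. Any chain in $T$ can be extended by the pairs $(x_j,g_j)$ with $j\notin J(T)$, in increasing order. Indeed, all of $T$ and all $g_i$ with $i<j$ agree with $g_0$ at such an $x_j$. Maximality gives

$$\mathrm{el}(T)\le|J(T)|.\tag{4}$$

For (a), let $T\neq\emptyset$ be the set of members with option set $J$. A chain in $T$ can be extended by $(x_j,g_0)$ for any $j\in J$. Hence $\mathrm{el}(T)+1\le\mathrm{el}(T\cup\{g_0\})\le|J|$, and Lemma 1 applies.

For (b), let $h$ be outside the chain. If $J(h)=\emptyset$, then $\{g_0,h\}$ violates (4). If $J(h)=\{j\}$, then $h$ could replace $g_j$ in the chain, so minimality forces $J(g_j)=\{j\}$. Any three distinct hypotheses have eluder dimension two, so $\{g_0,g_j,h\}$ violates (4). ∎

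### C.2 Construction of the Learner

Let $K$ be the least power of two with $K\ge D+3d+2$. We place hypotheses in a tree rooted at $h_0$, each at most once. The list of a placed hypothesis consists of its children.

Some positions in the tree are *stations*. A station $v$ has a level, a sequence of counterexamples leading to it, and a set of *clients* consistent with that sequence. Different stations may share clients.

We process stations one at a time, in order of level. When $v$ is processed, let $U_v$ be the set of its clients not yet placed. If $U_v$ is empty, discard $v$. Otherwise one member of $U_v$ becomes its *occupant*, as described below.

**Splitting.** Stations are created by the following operation. Take a placed hypothesis $g$, a set $W\not\ni g$ consistent with the examples leading to $g$, and an order on $\mathcal X$. Let $W_x$ contain the members of $W$ whose first disagreement with $g$ is at $x$. Create a station with clients $W_x$ for each nonempty $W_x$. The list of $g$ consists of the occupants of these stations, in decreasing order of $x$.

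The example $(x,1-g(x))$ refutes $g$ and all of $W_{x'}$ for $x'>x$, and it is consistent with $W_x$. It therefore leads to the occupant of the station for $x$, whichever client is chosen.

The stations of level 0 arise by splitting $\mathcal H\setminus\{h_0\}$ at $h_0$.

**Stations below level $K+\log K$.** Choose a chain $g_0,\dots,g_m$ in $U_v$ as in Lemma 3, and write $J_v$ for its option sets. Place $g_0$ as the occupant and $g_1,\dots,g_m$ as its list. The counterexample $z_j$ then leads from $g_0$ to $g_j$.

At $g_j$, split the set of those $h\in U_v$ outside the chain with $j\in J_v(h)$. Use an order on $\mathcal X$ that begins with $x_{j+1},\dots,x_m$. The resulting stations belong to the next level. Mark such a station 1 if its instance is among $x_{j+1},\dots,x_m$, and 0 otherwise.

Each $h\in U_v$ outside the chain is now a client of exactly $|J_v(h)|$ successor stations, one for each option. Since $g_j$ agrees with $g_0$ on $x_{j+1},\dots,x_m$, the successor for $j$ is marked 0 exactly when $j=\max J_v(h)$. By Lemma 3(b), **both marks are available to $h$**.

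**Final stations.** Let $v$ have level $K+\log K$. The last $\log K$ marks on its path spell a number $\tau(v)\in\{0,\dots,K-1\}$. Let $u$ be the ancestor station of $v$ at level $\tau(v)$, so that $U_v\subseteq U_u$. At $v$, the symbols $J$ and $z_j$ refer to the chain of $u$. Lemma 2 with $k=0$ gives an injection $\rho$ on the option sets of $U_u$, with $\rho(J)\subseteq J$ and $|\rho(J)|\le d$.

We build a subtree of depth at most $d$ at $v$. Go through $U_v$ in nondecreasing order of $|J(h)|$. The first hypothesis becomes the occupant, at depth 0. Each later hypothesis $h$ walks down from the occupant, acting as follows at the current node $g$.

1. If $J(g)=J(h)$ or $g$ has depth $d$, stop. Call $g$ the *host* of $h$ at $v$, and leave $h$ unplaced.
2. Otherwise $J(h)\setminus J(g)$ is nonempty, because $|J(g)|\le|J(h)|$. Choose $j$ in this set, taking it from $\rho(J(h))$ if possible. The example $z_j$ refutes $g$ and is consistent with $h$.
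3. Move to the first child of $g$ consistent with all examples of this walk. If there is none, place $h$ at the end of the list of $g$ and stop.

Lists grow only at their ends, so later insertions do not alter earlier walks. Each walk is therefore a valid run of the learner with target $h$.

**Lemma 4.** *For $A\ge2$, a node is the host of at most $A^{D+3d}$ hypotheses with $|J(h)|=A$.*

*Proof.* Let $g$ be the host of $h$. Some node $g'$ of the walk satisfies $\rho(J(h))\subseteq J(g')$. This is clear if $J(g)=J(h)$. Otherwise the walk has $d$ steps. If no earlier node qualifies, these steps use $d$ distinct elements of $\rho(J(h))$, and so $g$ qualifies.

The path to $g$ in the subtree has at most $d+1$ nodes, and $|J(g')|\le A$. Since $\rho$ is injective, there are at most $(d+1)(A+1)^d\le A^{3d}$ possibilities for $J(h)$. Each is shared by at most $A^D$ hypotheses, by Lemma 3(a). ∎

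### C.3 Proof of Eq. (2)

Every placed hypothesis is reached by counterexamples consistent with it. Let $R$ be the set of hypotheses never placed. A member of $R$ belongs to $U_v$ for every station $v$ of which it is a client, so none of those stations is discarded.

Give each $h\in R$ a random route, starting at its station of level 0. At levels $0,\dots,K-1$, choose uniformly among its successor stations. Let $\tau$ be the first of these levels at which its number of options was smallest. Over the next $\log K$ levels, follow marks that spell $\tau$. The route ends at the host of $h$ in the final station reached.

Fix a node $g$ in the subtree of a final station $v$, and let $u$ be the ancestor of $v$ at level $\tau(v)$. If $h$ reaches $v$ with positive probability, then it had at least $A=|J_u(h)|\ge2$ options at each of the first $K$ stations on the path to $v$. That probability is therefore at most $A^{-K}$. By Lemma 4,

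$$\sum_{h\in R}\Pr[\text{the route of }h\text{ ends at }g]\le\sum_{A\ge2}A^{D+3d-K}\le\sum_{A\ge2}A^{-2}<1.$$

It follows that every $R'\subseteq R$ has at least $|R'|$ possible endpoints. By Hall's theorem, the members of $R$ can be matched to distinct hosts. Put each $h\in R$ at the **front** of the list of its matched host $g$. To teach $h$, follow its route to $g$ and give any counterexample.

These insertions disturb no other route. If $g$ has depth $d$, no route continues beyond it. Otherwise $J(h)=J(g)$, so every example $z_j$ used to leave $g$ also refutes $h$.

Every target is thus taught with at most $2(K+\log K)+d+2=O(d)$ counterexamples. ∎

### C.4 Proof of Eq. (3)

We use the decomposition behind the LfS bound of [3], and check that its examples are counterexamples.

Let $h\in S$. Suppose that $y_1,\dots,y_n$ distinguish the members of $S$, and that $S$ has VC dimension at most $k$ on these instances. Assign each $f\in S\setminus\{h\}$ to $S_j$, where $j$ is the largest index such that:

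- $f(y_j)\ne h(y_j)$, and
- some member of $S$ first differs from $f$ at $y_j$.

The first disagreement of $f$ with $h$ shows that such an index exists.

The instances $y_1,\dots,y_{j-1}$ distinguish $S_j$. Otherwise two of its members would first differ after $y_j$, and one of them would have received a larger index. If $S_j$ shatters a subset of these instances, then $S$ shatters that subset together with $y_j$. So $S_j$ has VC dimension at most $k-1$ on them.

Choose a child of $h$ in each nonempty $S_j$, label its edge with the counterexample $(y_j,1-h(y_j))$, and recurse. Starting from $(\mathcal H,h_0)$, this gives a tree of depth at most $d$ that contains each hypothesis exactly once.

Children with indices $i<j$ are reached with different version spaces, because $S$ contains two hypotheses that agree at $y_i$ and differ at $y_j$. Given $(V,h)$, rank $h$ first and then the child whose version space is $V$, if there is one. This collusion-free learner follows the tree. ∎

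## D Separating the LwEQ and LfS Paradigms (Section 4)

### D.1 Proof of Theorem 2, Part 1

For each $A\subseteq[N]$ with $|A|\le d$, introduce a new instance $e_A$. Let $\mathcal H$ contain all these sets $A$ and their *copies* $A\cup\{e_A\}$, and let $h_0=\emptyset$. A shattered set containing some $e_A$ is a singleton, so $\text{VCD}(\mathcal H)=d$.

In the LfS paradigm, rank the current hypothesis first, and then the sets whose copy is missing from the version space. The example $(e_A,1)$ teaches a copy. To teach a nonempty $A$, give $(e_A,0)$ and then any positive example of $A$. Hence $\text{lvs-PBTD}\le2$.

In the LwEQ paradigm, consider the targets that are not copies. Across all these targets, each query has at most $N+1$ possible counterexamples. Fewer than $d$ counterexamples therefore reach at most $d(N+1)^{d-1}$ of them, which is less than $\binom Nd$ for large $N$. Together with (3), this proves the claim. ∎

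### D.2 The Class for Part 2

Choose a prime $q$ with $n^{n/27}/2\le q\le n^{n/27}$. Put $\Omega=\mathbb F_q^2$ and $M=\lceil19\log q\rceil$.

For a sequence $\alpha=(\alpha_1,\dots,\alpha_q)$ of distinct elements of $\Omega$, write $\alpha_{\ge b}=\{\alpha_b,\dots,\alpha_q\}$. A linear order on $\Omega$ *reads* $\alpha$ if the minima of the sets $\alpha_{\ge b}$ take more than $M$ distinct values.

**Lemma 5.** *There is a family $\mathcal A$ of $q^{16}$ such sequences, any two sharing at most 15 elements, such that every linear order reads fewer than $q^3$ of them.*

*Proof.* Take the graphs of the polynomials of degree less than 16, and order each graph independently and uniformly at random. Fix a linear order on $\Omega$. The number $X$ of suffix minima of one sequence is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1q$. Hence $\mathbb E\,2^X=q+1$, and $\Pr[X>M]\le q^{-17}$.

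The probability that some order reads $q^3$ sequences is at most $(q^2)!\,q^{16q^3}q^{-17q^3}<1$. ∎

Fix $\mathcal B\subseteq\mathcal A$ of size $q^9$. Below, $a=(\alpha,\beta)\in\mathcal A\times\mathcal B$, while $u,v\in\Omega$ and $b,c\in[q]$. The class has four layers of *helpers*:

$$L_1=\{h_0\}\cup\{h^1_a\},\qquad L_2=\{h^2_{\beta,u}\},\qquad L_3=\{h^3_{u,v}\},\qquad L_4=\{h^4_{a,b,c}\}.$$

It also has $q^{27}\le n^n$ *goals* $f_{a,b,c}$, each assigned a different function $[n]\to[n]$. Let $L_4^{\ne a}$ be the part of $L_4$ whose first index is not $a$. The labels are as follows.

| Instance | Hypotheses with label 1 |
|---|---|
| $x_a$ | $L_1\setminus\{h^1_a\}$ and $L_4^{\ne a}$ |
| $y_{a,b}$ | $L_1$, all $h^2_{\beta',u}$ with $u\notin\alpha_{\ge b}$, and $L_4^{\ne a}$ |
| $z_{a,c}$ | $L_1$, all $h^3_{u,v}$ with $v\notin\beta_{\ge c}$, and $L_4^{\ne a}$ |
| $t$ | $L_2$ |
| $e_h$ for $h\in L_1\cup L_2\cup L_3$ | $h$ and $L_4$ |
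| $e_h$ for $h\in L_4$ | $h$ and $L_1\cup L_2\cup L_3$ |
| *core* instance $(i,j)\in[n]^2$ | $L_1\cup L_2\cup L_3$, and the goals mapping $i$ to $j$ |

All these hypotheses are distinct.

**VC dimension.** A shattered set has at most $n+1$ core instances, since a nonconstant pattern on the core has at most $n$ ones. It has at most two instances $x_a$ and at most two of each kind $e_h$, since every pattern on one of these kinds is constant apart from at most one exception, whose label is fixed.

Suppose $k\geq 2$ instances of kind $y$ are shattered. Hypotheses outside $L_2$ give at most $k+2$ patterns on them, and the pattern of $h^2_{\beta,u}$ depends only on $u$. On any two of the instances, some pair of labels is given by at most 15 values of $u$. This follows from nestedness if their sequences $\alpha$ coincide, and from Lemma 5 otherwise. Thus $2^{k-2}\le k+17$, so $k\le6$. The same argument applies to kind $z$. Including $t$, we obtain $\text{VCD}(\mathcal H)\le n+20$.

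### D.3 Six Examples Suffice in the LfS Paradigm

Use the following lists.

- $h_0$ lists $L_1,L_2,L_3$, in this order.
- $h^1_a$ lists $h^2_{\beta,\alpha_1},\dots,h^2_{\beta,\alpha_q}$.
- $h^2_{\beta,u}$ lists $h^3_{u,\beta_1},\dots,h^3_{u,\beta_q}$.
- $h^3_{u,v}$ lists all $h^4_{a,b,c}$ with $(\alpha_b,\beta_c)=(u,v)$. There is at most one for each $a$.
- $h^4_{a,b,c}$ lists $f_{a,b,c}$.

A helper $h\notin L_4$ is taught by $(e_h,1)$. For $s=h^4_{a,b,c}$, choose any $s'\in L_4\setminus\{s\}$. Negative examples at the indicated instances give the run

$$h_0\xrightarrow{x_a}h^1_a\xrightarrow{y_{a,b}}h^2_{\beta,\alpha_b}\xrightarrow{z_{a,c}}h^2_{\beta,\alpha_b}\xrightarrow{t}h^3_{\alpha_b,\beta_c}\xrightarrow{e_{s'}}s\xrightarrow{e_s}f_{a,b,c}.$$

The first five examples teach $s$, and all six teach $f_{a,b,c}$. Only the third fails to be a counterexample.

### D.4 Linearly Many Counterexamples Are Necessary

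Fix a local ranking that teaches every goal with at most $k$ counterexamples. We may assume $k\le n$ and $(M+2)^k\le q$, since otherwise $k=\Omega(n)$ already. We consider only runs of length at most $k$ whose target is a goal. In such runs, every non-core example is negative.

**Step 1: most indices $a$ are hard to read.** The ranking at a hypothesis $h$ induces two orders on $\Omega$. One is by first appearance of $u$ in $L_2$, and the other is by first appearance of $v$ in $L_3$. Say that $h$ reads $\alpha$ if the first order does, and that $h$ reads $\beta$ if the second does.

At most $(q^{11}+q^4)q^3\le q^{15}$ sequences $\alpha$ are read by a member of $L_2\cup L_3$. Fix any other $\alpha$. An *$\alpha$-move* goes from $h\in L_2\cup L_3$ to its most preferred member of $L_2$, or of $\{h^2_{\beta',u}:\beta'\in\mathcal B,\ u\in\alpha_{\ge b}\}$ for some $b$. Each $h$ has at most $M+1$ such moves.

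Let $\Gamma_\alpha$ contain everything reachable from $L_3$ by at most $k$ such moves. Then $|\Gamma_\alpha|\le q^4(M+2)^k\le q^5$, so its members together read at most $q^8$ sequences $\beta$.

Call $a=(\alpha,\beta)$ *hard* if no member of $L_2\cup L_3$ reads $\alpha$ and no member of $\Gamma_\alpha$ reads $\beta$. All but at most $2q^{24}$ of the $q^{25}$ indices are hard.

**Step 2: few helpers with a hard index are reached.** Fix a hard $a$, and consider a run up to a query $h^4_{a,b,c}$. Its examples are consistent with that helper. They are therefore all negative, and their instances are among

$$x_a,\quad y_{a,\cdot},\quad z_{a,\cdot},\quad t,\quad e_s\ (s\in L_4),\quad\text{the core instances}.$$

Record the *type* of each example: $x$, $y$, $z$, $t$, $e$, or the particular core instance. Given the types so far and the current query $h$, the next query has at most the following numbers of candidates:

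- one in $L_1$ and one goal, because the types determine the survivors there;
- $k+1$ in $L_4$, because the types determine its survivors up to $k$ deletions;
- $M$ in $L_2$, or $q$ if a $y$-example has been given and $h$ reads $\alpha$;
- $M$ in $L_3$, or $q$ if a $z$-example has been given and $h$ reads $\beta$.

Call a step *$y$-wide* or *$z$-wide* if it enters $L_2$ or $L_3$, respectively, in the case with $q$ candidates. We claim that **a run has at most one wide step**.

An example of type $e$ or a core example eliminates $L_2\cup L_3$, so only the part of the run before such an example matters. In this part, let $\tau$ be the first step with a $y$- or $z$-example. There are no wide steps before $\tau$, and none at all if $\tau$ does not exist.

After $\tau$, all of $L_1$ and $L_4^{\ne a}$ is eliminated. The rest of $L_4$ and the goals can be refuted only by $e$-examples or core examples. So every later step in this part starts in $L_2\cup L_3$, and none of them is $y$-wide. Moreover, once such a step starts in $L_3$, it and all subsequent steps start in $\Gamma_\alpha$, so none of them is $z$-wide. There are two cases.

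- Step $\tau$ gives a $z$-example. Then no step is $y$-wide. A $z$-wide step enters $L_3$, so there is at most one.
- Step $\tau$ gives a $y$-example. Since $z$-examples refute nothing in $L_2$, the first one must be given at a query in $L_3$. Hence no step is $z$-wide, and only $\tau$ can be $y$-wide.

This proves the claim. The number of reachable helpers $h^4_{a,\cdot,\cdot}$ is consequently at most

$$(n^2+5)^{k+1}(1+2qk)(2M+k+3)^k=q\,n^{O(k+1)},$$

where we used $M=O(n\log n)$ and $k\le n$.

**Step 3: counting goals.** The first three layers contain at most $2q^{25}$ helpers. Indices that are not hard contribute at most $2q^{26}$ more. By Step 2, at most $q^{26}n^{O(k+1)}$ helpers are reachable in total.

Only core examples eliminate goals, and the ranking is local. The final goal of a run is therefore determined by the last helper queried (if any), the time of that query, and the record of which core example, if any, was given at each step. Since all $q^{27}$ goals are reached,

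$$q^{27}\le q^{26}\,n^{O(k+1)}\,(k+1)(2n^2+1)^{k+1}.$$

Thus $k+1=\Omega(\log q/\log n)=\Omega(n)$, which completes the proof of Theorem 2. ∎
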